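\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\dJ}{\mathrm{d}_{\mathrm{J1}}}

\title{A sharp threshold for the stability of financial gains\\ in subordinated L\'evy models with asynchronous trading}
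\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study log-prices obtained by observing each coordinate of a strictly $\alpha$-stable L\'evy process, $1<\alpha\le 2$, at its own renewal times. The waiting times have power tails with indices $\beta_j\in(0,1)$, and they are independent of each other and of the L\'evy process. Each log-price is a coupled continuous-time random walk (CTRW), and the vector converges in Skorokhod's J1 topology. We determine exactly when the financial gains converge along with the prices. For two correlated Brownian coordinates, this happens if and only if $\beta_1+\beta_2<3/2$. In general, it happens if and only if $\sum_{j\in A\cup\{i\}}(1-\beta_j)>1-1/\alpha$ whenever coordinate $i$ has a non-zero conditional mean given a set $A$ of other coordinates. The same condition is necessary and sufficient for the limit to be a semimartingale and, if the L\'evy process is non-degenerate, for an equivalent martingale measure to exist. When it fails, we find the exact order of the largest expected gain on the log-prices, and we show that no vanishing latency restores stability.
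\end{abstract}

\section{Introduction}

This paper asks when the financial gains in a tick-by-tick market with several assets and heavy-tailed waiting times converge to the gains in its scaling limit. For the Black--Scholes model, the question goes back to Duffie \& Protter \cite{DP}. For CTRW prices, it was taken up by S\o jmark \& Wunderlich \cite[Sect.~4]{SW}, using their general results \cite{SWtheory,SWctrw} and with a view to the option pricing models of Jacquier \& Torricelli \cite{JT}. One of these, the model with dependent returns and trade durations, takes the log-price to be a L\'evy process observed at the most recent trading time (see also \cite{ASTT}). In these models, prices move on a single clock. Where two clocks appear, as in \cite[Sect.~5]{SW}, the two processes are independent.

Different assets, however, are correlated and trade at different times. We therefore observe each coordinate of a L\'evy process $W$ on its own clock, which is the classical description of non-synchronous trading \cite{ScW,LM,HY}. It is well known that fresh prices then carry information about the next move of stale ones. For Brownian $W$ and waiting times of finite mean, the scaling limit is simply $W$. With infinite means, the limit has stale prices on every time scale, and it is no longer clear that it is a legitimate price process. Related work includes the transaction-level limit laws of \cite{AHHS} and the analysis in \cite{HK} of models with a built-in lead--lag relationship. We are not aware of an earlier criterion for the semimartingale property, or for stability of the gains, under asynchronous heavy-tailed clocks.

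We give a complete answer when $W$ is strictly $\alpha$-stable with $1<\alpha\le2$, and the clocks are renewal processes with tail indices $\beta_j\in(0,1)$, independent of each other and of $W$. Say that a set $A\subseteq\{1,\ldots,d\}\setminus\{i\}$ \emph{predicts} $i$ if $\E[W^i_1\mid W^j_1,\,j\in A]$ is not almost surely zero, and put
\begin{equation}\label{eq:gamma}
\gamma(i,A):=1-\sum_{j\in A\cup\{i\}}(1-\beta_j),\qquad \gamma:=\max\{\gamma(i,A): A\text{ predicts }i\},
\end{equation}
with $\max\emptyset:=-\infty$. Our main result (Theorems \ref{thm:main} and \ref{thm:emm}) is that $\gamma<1/\alpha$ is necessary and sufficient for each of the following:
\begin{itemize}
\item the financial gains are stable;
\item the limiting price is a semimartingale;
\item the limiting price has an equivalent martingale measure (here $W$ is assumed non-degenerate).
\end{itemize}
For two correlated Brownian assets, the condition reads $\beta_1+\beta_2<3/2$, however small the correlation. Each asset on its own has all three properties, for every $\beta_j$.

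The exponent has a simple explanation. Asset $i$ has about $h^{-\beta_i}$ pauses of length of order $h$, and asset $j$ trades in a given one with probability about $h^{1-\beta_j}$. So there are about $h^{-\gamma(i,A)}$ such pauses in which all assets of $A$ trade, and each offers an expected profit of order $h^{1/\alpha}$. When positive, $\gamma(i,A)$ is the index of the intersection of the limiting trading sets \cite{Hawkes,Bertoin}. Thus the threshold lies strictly beyond the point at which these sets begin to intersect.

The next subsection sets up the model. Sections \ref{sect:predict} and \ref{sect:clocks} contain the estimates for the prices and for the clocks. Section \ref{sect:gain} proves the stability theorem and describes the gains when stability fails, and Section \ref{sect:emm} constructs the martingale measure. Section \ref{sect:beyond} treats general trading sets for a non-degenerate Brownian motion, as well as stochastic volatility. Throughout, the trading times are independent of $W$ and, as in \cite{SW,JT}, the investor can transact at the last traded price. We write $c,C$ for positive constants that may change from line to line. They may depend on the model and on the horizon $T$, but not on $n$ or on the strategy.

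\subsection{Asynchronous CTRWs and their scaling limit}\label{subsect:model}

Let $W$ be a strictly $\alpha$-stable L\'evy process in $\R^d$ with $1<\alpha\le 2$, none of whose coordinates vanishes identically. Then $W$ is centred, and $\E e^{\ii u\cdot W_t}=e^{-t\psi(u)}$, where $\psi$ is continuously differentiable and positively homogeneous of degree $\alpha$. We call $W$ \emph{non-degenerate} if $W_1$ is not concentrated on a hyperplane.

By \emph{trading sets} we mean random closed sets $R_1,\ldots,R_d\subseteq[0,\infty)$ which contain $0$, are unbounded and Lebesgue-null, and are jointly independent of $W$. They define the last trading times, log-prices and discounted prices
\begin{equation}\label{eq:model}
G^j_t:=\max(R_j\cap[0,t]),\qquad X^j_t:=W^j_{G^j_t},\qquad S^j_t:=e^{X^j_t}.
\end{equation}
A \emph{gap} of $R_j$ is a connected component $I=(a,b)$ of $[0,\infty)\setminus R_j$. Almost surely, $W$ has no jump in the null set $\bigcup_jR_j$, and the c\`adl\`ag process $X^j$ jumps exactly at the right endpoints of the gaps of $R_j$. Hence $G^j_t$ is the supremum of $0$ and the jump times of $X^j$ in $[0,t]$. After the usual augmentation, $X$, $S$ and $(X,G)$ therefore generate the same filtration $\F$.

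Now let $J^j_k$, for $k\ge1$ and $1\le j\le d$, be strictly positive waiting times, independent of each other and of $W$, and identically distributed in $k$, with
\[
\Pro(J^j_1>x)\sim\kappa_jx^{-\beta_j}\quad\text{as }x\to\infty,\qquad \kappa_j>0,\quad \beta_j\in(0,1).
\]
Put $L^j_k:=J^j_1+\cdots+J^j_k$ and $R^n_j:=\{L^j_k/n:k\ge0\}$, and write $G^n,X^n,S^n,\F^n$ for the corresponding objects. Each $X^{n,j}$ is a coupled CTRW. Let $R^\infty_j$ be the closed ranges of independent $\beta_j$-stable subordinators $D^j$. Unless general trading sets are being considered, $G,X,S,\F$ refer to $R^\infty$. Each coordinate of $X$ then follows the model with dependent returns and trade durations from \cite{JT}.

\begin{prop}\label{prop:fclt}
We have $G^n\Rightarrow G$, $X^n\Rightarrow X$ and $S^n\Rightarrow S$ on $(\D_{\R^d}[0,\infty),\dJ)$.
\end{prop}
\begin{proof}
The process $G^{n,j}$ is the coupled CTRW whose jumps equal its waiting times, so $G^{n,j}\Rightarrow G^j$ in J1 by \cite{SH} (see also \cite[Thm.~3.1]{JT}). The $G^j$ are independent and have no fixed discontinuities. Hence they have no common jumps, and $G^n\Rightarrow G$. Using Skorokhod's representation, take time changes $\lambda_n\to\mathrm{id}$ with $G^n\circ\lambda_n\to G$ locally uniformly. Since $W$ is continuous at each point of the closed set $\bigcup_jR^\infty_j$, in which the $G^j$ take their values, also $X^n\circ\lambda_n\to X$ locally uniformly. The claim for $S^n$ follows.
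\end{proof}

Let $(Y^n,Y)$ stand for $(X^n,X)$ or $(S^n,S)$. As in \cite[Prop.~4.1]{SW}, we say that \emph{the gains on $Y^n$ are stable} if the following holds. Whenever $H^n$ are c\`adl\`ag and $\F^n$-adapted with $(H^n,Y^n)\Rightarrow(H,Y)$ on $(\D_{\R^{2d}}[0,\infty),\dJ)$, the limit $Y$ is a semimartingale for the filtration generated by $(H,Y)$, and
\[
\Big(H^n,Y^n,\int_0^\bullet H^n_{s-}\cdot\diff Y^n_s\Big)\;\Rightarrow\;\Big(H,Y,\int_0^\bullet H_{s-}\cdot\diff Y_s\Big)\qquad\text{on }(\D_{\R^{2d+1}}[0,\infty),\dJ).
\]
A sequence of semimartingales $Y^n$ is \emph{uniformly tight} if, for each $T$, the integrals $\int_0^TH\cdot\diff Y^n$ are bounded in probability, uniformly in $n$ and in the simple predictable $H$ with values in $[-1,1]^d$. By the theorem of Jakubowski, M\'emin \& Pag\`es \cite{JMP} (see also \cite{KP} and \cite[Thm.~VI.6.22]{JS}), uniform tightness implies that the gains are stable.

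\section{Predictability of stale prices}\label{sect:predict}

In this section the trading sets are arbitrary. As they are independent of $W$, we may condition on them and treat them as deterministic. We refer to this as \emph{freezing} the sets, and all expectations in this section are taken with the sets frozen.

Let $\cI_i(t)$ be the collection of gaps $I=(a,b)$ of $R_i$ with $b\le t$. For such a gap, put
\[
\Delta_I:=W^i_b-W^i_a,\qquad A(I):=\{j:R_j\cap I\neq\emptyset\}.
\]
Let $\cW_t:=\sigma(W_s:s\le t)$, $\cG_t:=\sigma(X_s:s\le t)$ and $\cG_{t-}:=\sigma(X_s:s<t)$. If $H$ is $\F$-predictable, then $H_b$ is $\cG_{b-}$-measurable up to null sets. Since $R_i$ is Lebesgue-null,
\begin{equation}\label{eq:series}
X^i_t=\sum_{I\in\cI_i(t)}\Delta_I,
\end{equation}
with convergence in $L^1$ along any exhausting sequence of finite subcollections. Indeed, the remainder is the total increment of $W^i$ over finitely many disjoint intervals whose combined length tends to zero.

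\begin{lemma}\label{lem:mart}
Let $\cI\subseteq\cI_i(T)$ be finite. For $I=(a,b)\in\cI$, let $h_I$ be $\cW_b$-measurable with $|h_I|\le1$, and put $\mu_I:=\E[h_I\Delta_I\mid\cW_a]$. Then $|\mu_I|\le C|I|^{1/\alpha}$ and
\[
\E\sup_{t\le T}\Big|\sum_{I\in\cI,\,b\le t}(h_I\Delta_I-\mu_I)\Big|+\E\Big(\sum_{I\in\cI}\Delta_I^2\Big)^{1/2}\le C,
\]
where $C$ depends only on $T$ and the law of $W$.
\end{lemma}
\begin{proof}
The bound on $\mu_I$ follows from scaling. Write $W^i=W'+W''$, where $W''$ is the compensated sum of the jumps of modulus greater than one. Then $W'$ is a square integrable martingale, and the total variation $\mathrm{TV}$ of $W''$ on $[0,T]$ is integrable. Split each $\Delta_I$ accordingly. In the first sum, the terms coming from $W'$ are martingale differences, so Doob's inequality bounds their contribution by $2\|W'_T\|_2$. Those coming from $W''$ contribute at most $2\,\E[\mathrm{TV}]$. The second expectation is at most $\|W'_T\|_2+\E[\mathrm{TV}]$.
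\end{proof}

Suppose that the sets are locally finite and that $H$ is a real predictable process with $|H|\le1$. Taking $h_I=H_b$, we obtain
\begin{equation}\label{eq:gain}
\int_0^tH\diff X^i=\sum_{I\in\cI_i(t)}\mu_I+O_\Pro(1),\qquad
\int_0^tH\diff S^i=\sum_{I\in\cI_i(t)}e^{W^i_a}\mu_I+O_\Pro(1).
\end{equation}
Here $O_\Pro(1)$ denotes a process whose supremum over $[0,T]$ is bounded in probability, uniformly in $H$ and in the trading sets. For the second identity, note that $|S^i_b-S^i_{b-}-e^{W^i_a}\Delta_I|\le e^\Lambda\Delta_I^2$ on the event $\{\sup_{t\le T}|W^i_t|\le\Lambda\}$, and apply the lemma to $h_I=H_b\exp(W^i_a\wedge\Lambda-\Lambda)$.

It remains to understand the $\mu_I$. For a step function $f:I\to\R^d$, differentiating the characteristic function of $\int_I(f+\lambda e_i)\cdot\diff W$ at $\lambda=0$ gives
\begin{equation}\label{eq:fourier}
\E\Big[\Delta_I\,e^{\ii\int_If\cdot\diff W}\Big]=\ii\,e^{-\int_I\psi(f(r))\diff r}\int_I\partial_i\psi(f(r))\diff r.
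\end{equation}
Let $\R^A$ denote the vectors supported on $A$. Taking $f$ constant shows that $A$ predicts $i$ if and only if $\partial_i\psi$ does not vanish identically on $\R^A$.

\begin{prop}\label{prop:upper}
Let $I=(a,b)$ be a gap of $R_i$ such that $A(I)$ does not predict $i$. Then $\E[\Delta_I\mid\cW_a\vee\cG_{b-}]=0$.
\end{prop}
\begin{proof}
For $j\notin A(I)$ and $s<b$, we have $G^j_s\le a$. So $\cG_{b-}\subseteq\cW_a\vee\mathcal A$, where $\mathcal A$ is generated by the increments in $I$ of the $W^j$ with $j\in A(I)$. The right side of \eqref{eq:fourier} vanishes for every step function with values in $\R^{A(I)}$, whence $\E[\Delta_I\mid\mathcal A]=0$. Finally, $\sigma(\Delta_I)\vee\mathcal A$ is independent of $\cW_a$.
\end{proof}

In the other direction, we need a strategy that profits from a gap without knowing when it will end. Given $A$, call a gap $I=(a,b)$ of $R_i$ \emph{good} if every $R_j$ with $j\in A$ meets both $(a,a+|I|/4)$ and $(a+|I|/2,a+3|I|/4)$.

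\begin{prop}\label{prop:strategy}
Suppose that $A$ predicts $i$ and that no proper subset of $A$ does. There is a $[-1,1]$-valued process $\Phi$, given by a fixed Borel function of finitely many c\`adl\`ag $\F$-adapted processes, with the following properties. For every gap $I=(a,b)$ of $R_i$ and every $s\in I$,
\[
\E[\Phi_s\Delta_I\mid\cW_a]\;\ge\;c\,|I|^{1/\alpha}\,\ind\{I\text{ is good and }s\ge b-|I|/4\},
\]
where $c>0$ depends only on the law of $W$. If the trading sets are locally finite, then $\Phi$ is a c\`adl\`ag step process.
\end{prop}
\begin{proof}
Fix $u\in\R^A$ with $\partial_i\psi(u)\ne0$. Given $s\ge0$, put $a:=G^i_s$ and, for $j\in A$,
\[
p_j:=s\wedge\inf\big(R_j\cap(a,\infty)\big),\qquad q_j:=G^j_s.
\]
These are adapted, right-continuous and non-decreasing in $s$, so $X^j_{p_j}$ is c\`adl\`ag and adapted. Let $K:=\bigcap_{j\in A}(p_j,q_j]$. If $K$ is empty, set $\Phi_s:=0$. Otherwise $p_j,q_j\in R_j\cap[a,s]$, and we define
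\[
\ell:=\max_{j\in A}q_j-a,\qquad f:=\ell^{-1/\alpha}\sum_{j\in A}u_j\ind_{(p_j,q_j]}e_j,\qquad z:=\ii\,|K|\,\ell^{1/\alpha-1}\partial_i\psi(u)\,e^{-\int\psi(f(r))\diff r},
\]
and
\begin{equation}\label{eq:Phi}
\Phi_s:=\operatorname{Re}\Big(\frac{\bar z}{|z|}\exp\Big(\ii\,\ell^{-1/\alpha}\sum_{j\in A}u_j\big(X^j_s-X^j_{p_j}\big)\Big)\Big).
\end{equation}
For locally finite sets, $\Phi$ is constant between consecutive trading times.

Now let $s\in I$ with $K\neq\emptyset$. The exponential in \eqref{eq:Phi} equals $\exp(\ii\int_If\cdot\diff W)$. Outside $K$, the vector $f(r)$ is supported on a proper subset of $A$, so $\partial_i\psi(f(r))=0$. On $K$, homogeneity gives $\partial_i\psi(f(r))=\ell^{1/\alpha-1}\partial_i\psi(u)$. Hence the right side of \eqref{eq:fourier} equals $z$. Moreover, $|\psi(f)|\le C/\ell$ and $f$ vanishes outside $(a,a+\ell]$, so $|\int\psi(f(r))\diff r|\le C$. By independence from $\cW_a$,
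\begin{equation}\label{eq:modz}
\E[\Phi_s\Delta_I\mid\cW_a]=|z|\ge c\,|K|\,\ell^{1/\alpha-1}.
\end{equation}
We always have $\ell\le|I|$. If $I$ is good and $s\ge b-|I|/4$, then also $|K|>|I|/4$.
\end{proof}

\section{Interlacing of the trading times}\label{sect:clocks}

We now count the relevant gaps for the sets $R^n$, where $n\in\mathbb N\cup\{\infty\}$ and $1/\infty:=0$. We use two classical facts about the renewal measure $U$ of waiting times $J$ with $\Pro(J>x)\sim\kappa x^{-\beta}$. First, $U[0,h]\asymp h^\beta$ for $h\ge1$ \cite[Sect.~8.6]{BGT}. Second, if $\beta>1/2$, the strong renewal theorem \cite{GL,Erickson} gives $U[x,x+w)\sim c\,x^{\beta-1}$. Here $w$ is the span if $J$ is arithmetic, and $w=1$ otherwise. The second fact can fail for $\beta\le1/2$ \cite{CD}, so for the upper bounds we use a standard local large deviation argument instead.

\begin{lemma}\label{lem:hit}
Let $\beta=\beta_j$ and $\pi_j(x,h):=\Pro(R^n_j\cap[x,x+h]\ne\emptyset)$. The following hold uniformly in $n\le\infty$ and in $x\ge h>0$ with $h\ge 1/n$.
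\begin{enumerate}[\upshape(i)]
\item $\pi_j(x,h)\le C(h/x)^{1-\beta}$ if $\beta>1/2$, and $\pi_j(x,h)\le C(h/x)^{1/2}\log(2x/h)$ if $\beta=1/2$.
\item $\sum_{k=0}^m\pi_j(kh,h)\le Cm^\beta$ for all $m\ge1$.
\item Let $\beta>1/2$. There is $h_0\ge1$ such that, for $h\ge h_0/n$, we have $\pi_j(x,h)\ge c(h/x)^{1-\beta}$. The same lower bound holds for the probability that $R^n_j$ has a gap with left endpoint in $[x,x+h)$ and length in $[20h,21h]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For finite $n$, rescale so that $n=1$, and drop the index $j$. The Markov property at the first renewal in $[x,\infty)$ gives, for all $x\ge0$,
\begin{equation}\label{eq:potential}
U[x,x+h]\;\le\;\pi(x,h)\,U[0,h]\;\le\;U[x,x+2h].
\end{equation}
Summing the upper bound yields (ii).

For (i), note that $|\E e^{\ii vJ}|\le e^{-c|v|^\beta}$ for small $v$. Esseen's concentration inequality \cite[Ch.~1]{Petrov} therefore gives $\sup_y\Pro(L_m\in[y,y+2h])\le Chm^{-1/\beta}$ for $h\ge1$. Also $\Pro(L_m\ge x/2)\le 2m\,\E[J\wedge x]/x\le Cmx^{-\beta}$. For $m\ge2$, split $L_m$ into two independent sums of at least $m/3$ terms. If $L_m\ge x$, one of them is at least $x/2$. Conditioning on that one, we get
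\[
\Pro(L_m\in[x,x+2h])\le C\,(1\wedge mx^{-\beta})(1\wedge hm^{-1/\beta}),
\]
which also holds for $m=1$. Summing over $m$ gives
\[
U[x,x+2h]\le C\Big(h^{2\beta}x^{-\beta}+hx^{-\beta}\sum_{h^\beta<m\le x^\beta}m^{1-1/\beta}+hx^{\beta-1}\Big),
\]
and (i) follows from \eqref{eq:potential}.

For (iii), the strong renewal theorem gives $U[x,x+h)\ge chx^{\beta-1}$ for $x\ge h\ge h_0$. With \eqref{eq:potential}, this proves the first claim. There is at most one gap of the stated kind, so its probability equals $U[x,x+h)\,\Pro(20h\le J\le21h)$. The last factor is at least $ch^{-\beta}$ if $h_0$ is large.

For $n=\infty$, the inequalities \eqref{eq:potential} hold with the potential measure $U(\diff x)=cx^{\beta-1}\diff x$. By the compensation formula, so does the formula for the gap probability, with the L\'evy measure $cy^{-1-\beta}\diff y$ in place of the law of $J$. All claims follow directly.
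\end{proof}

Fix $i$ and a non-empty set $A$ not containing $i$, and write $\bar A:=A\cup\{i\}$ and $g:=\gamma(i,A)$. For the trading sets $R^n$ and $\delta\in[0,1]$, define
\[
\overline V^n_T(\delta):=\sum_{I\in\cI_i(T)}|I|^{1/\alpha}\ind\{A\subseteq A(I),\,|I|>\delta\},\qquad
\underline V^n_T(\delta):=\sum_{I\in\cI_i(T)}|I|^{1/\alpha}\ind\{I\text{ good},\,|I|>4\delta\}.
\]
Their size is governed by
\begin{equation}\label{eq:rate}
r_g(\eps):=\begin{cases}1,&g<1/\alpha,\\ \log(2/\eps),&g=1/\alpha,\\ \eps^{1/\alpha-g},&g>1/\alpha,\end{cases}\qquad\text{where }\eps:=\delta\vee n^{-1}.
\end{equation}

\begin{prop}\label{prop:count}
Let $T>0$.
\begin{enumerate}[\upshape(i)]
\item $\E\overline V^n_T(\delta)\le Cr_g(\eps)$ for all $n\le\infty$ and $\delta\in[0,1]$.
\item If $g\ge1/\alpha$, then $\E\underline V^n_T(\delta)\ge c\,r_g(\eps)$ whenever $\eps>0$ is small enough.
\item If $g\ge1/\alpha$, then $\underline V^\infty_T(0)=\infty$ almost surely, and $\underline V^n_T(\delta_n)\to\infty$ in probability for every sequence $\delta_n\to0$.
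\end{enumerate}
\end{prop}
\begin{proof}
(i) For $0<h\le 2T\vee1$ with $h\ge1/n$, put
\[
N(h):=\sum_{0\le k\le T/h}\;\prod_{j\in\bar A}\pi_j(kh,2h).
\]
At most two gaps of $R^n_i$ with length in $(h/2,h]$ have their left endpoint in $[kh,(k+1)h)$. If one of them is counted in $\overline V^n_T(\delta)$, then all $R^n_j$ with $j\in\bar A$ meet $[kh,(k+2)h]$. Gaps of these lengths thus contribute at most $2h^{1/\alpha}N(h)$ to the expectation. For finite $n$ and $h=1/n$, the expected number of points of $R^n_i$ in $[kh,(k+1)h]$ is at most $C\pi_i(kh,h)$, by \eqref{eq:potential}. So all gaps of length at most $1/n$ together contribute at most $Cn^{-1/\alpha}N(1/n)$.

We bound $N(h)$ by Lemma \ref{lem:hit}, according to the value of $\beta_*:=\min_{j\in\bar A}\beta_j$.
\begin{itemize}
\item If $\beta_*>1/2$, then $N(h)\le C\sum_{k\le T/h}(1+k)^{g-1}\le Ch^{-(g\vee\frac14)}$.
\item If $\beta_*<1/2$, we keep only the corresponding factor and get $N(h)\le Ch^{-\beta_*}$.
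\item If $\beta_*=1/2$, then for $k\ge1$ one factor is at most $Ck^{-1/2}\log(2k)$, and another is at most $Ck^{-\eta}$ for some $\eta\in(0,1/2)$. Hence $N(h)\le Ch^{-(1-\eta)/2}$.
\end{itemize}
In the last two cases, $g<\beta_*\le1/2\le1/\alpha$. Thus $h^{1/\alpha}N(h)$ is bounded by a multiple of a positive power of $h$ if $g<1/\alpha$, and by $Ch^{1/\alpha-g}$ otherwise. Summing over $h=2\eps,4\eps,\ldots$, or over all dyadic $h$ if $\eps=0$, proves (i).

(ii) Now $\beta_j>g\ge1/2$ for all $j\in\bar A$. Take $h_0$ valid for all these $j$. Consider dyadic $h\in[h_0\eps,T/100]$ and integers $k$ with $kh\in[T/4,T/2]$. Let $E(h,k)$ be the event that
\begin{itemize}
\item $R^n_i$ has a gap with left endpoint in $[kh,(k+1)h)$ and length in $[20h,21h]$, and
\item every $R^n_j$ with $j\in A$ meets both $[(k+2)h,(k+3)h]$ and $[(k+12)h,(k+13)h]$.
\end{itemize}
This gap is good, is longer than $4\delta$, and ends before $T$. Different pairs $(h,k)$ give different gaps, so
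\[
\underline V^n_T(\delta)\ge Z_\eps:=\sum_{h,k}h^{1/\alpha}\ind_{E(h,k)}.
\]
By Lemma \ref{lem:hit}(iii) and the Markov property, a set $R^n_j$ that meets the first of the two intervals meets the second with conditional probability at least $c$. Hence $\Pro(E(h,k))\ge c\prod_{j\in\bar A}h^{1-\beta_j}=ch^{1-g}$. This gives $\E Z_\eps\ge c\sum_hh^{1/\alpha-g}\ge c\,r_g(\eps)$ for small $\eps$.

(iii) Take $n=\infty$ and $\eps=\delta>0$. On $E(h,k)$, every $R^\infty_j$ with $j\in\bar A$ meets $[kh,(k+3)h]$. For $h'\le h$ and $y:=|kh-k'h'|$, we claim that
\[
\Pro\big(E(h,k)\cap E(h',k')\big)\le C(hh')^{1-g}(y\vee h)^{g-1}.
\]
If $y\le6h$, this follows from $\Pro(E(h',k'))\le C(h')^{1-g}$. If $y>6h$, the intervals $[kh,(k+3)h]$ and $[k'h',(k'+3)h']$ are at least $y/2$ apart. By Lemma \ref{lem:hit}(i) and the Markov property at the first visit to the earlier one, $R^\infty_j$ meets both with probability at most $C(hh'/y)^{1-\beta_j}$. Taking the product over $j\in\bar A$ proves the claim.

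Since $g>0$, the sum of these bounds over $k$ and $k'$ is at most $C(hh')^{-g}$. Therefore $\E Z_\eps^2\le C(\sum_hh^{1/\alpha-g})^2\le C(\E Z_\eps)^2$. As $\E Z_\eps\to\infty$ for $\eps\downarrow0$, the Paley--Zygmund inequality gives $p:=\Pro(\underline V^\infty_T(0)=\infty)>0$.

The law of $R^\infty$ is invariant under dilations, so $p$ does not depend on $T$. By monotonicity, $p$ is then the probability that $\underline V^\infty_t(0)=\infty$ for all $t>0$. For every $s>0$, this event is determined by $(D^1,\ldots,D^d)$ on $[0,s]$, because $\min_jD^j_s>0$. Blumenthal's zero-one law gives $p=1$.

Finally, realise $G^n\to G$ almost surely in J1. Gaps of $R^\infty_i$ correspond to jumps of $G^i$, so each is a limit of gaps of $R^n_i$. Points of $R^\infty_j$ are values of $G^j$, so each is a limit of points of $R^n_j$. Goodness is defined through open intervals, so the gaps approximating a good gap are eventually good, and they are eventually longer than $4\delta_n$. Hence $\liminf_n\underline V^n_T(\delta_n)\ge\underline V^\infty_{T/2}(0)=\infty$.
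\end{proof}

\section{Stability of the financial gain}\label{sect:gain}

We can now combine the last two sections. Since all $\beta_j<1$, any pair $(i,A)$ attaining the maximum in \eqref{eq:gamma} satisfies the hypothesis of Proposition \ref{prop:strategy}. When $\gamma\ge1/\alpha$, we fix such a pair, and we write $\Phi^n$ and $\Phi$ for the process \eqref{eq:Phi} built from $X^n$ and $X$, extended by zero to negative times.

\subsection{On the threshold for J1 stability}

\begin{theorem}\label{thm:main}
In the setting of Section \ref{subsect:model}, with $\gamma$ given by \eqref{eq:gamma}, the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item $\gamma<1/\alpha$.
\item The gains on $S^n$ are stable.
\item The gains on $X^n$ are stable.
\item The limit $X$, or equivalently $S$, is a semimartingale in its own filtration.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a), and let $H$ be $\F^n$-predictable with $|H|\le1$. By Proposition \ref{prop:upper}, the term $\mu_I$ in \eqref{eq:gain} vanishes unless $A(I)$ predicts $i$. So $\sum_{I\in\cI_i(T)}|\mu_I|$ is at most $C$ times the sum of $\overline V^n_T(0)$ over the sets $A$ that predict $i$. By Proposition \ref{prop:count}(i), this sum has bounded expectation. Thus \eqref{eq:gain} shows that $X^n$ and $S^n$ are uniformly tight, which gives (b) and (c). Either of these gives (d) on taking $H^n=0$.

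Now assume (d), and suppose that $\gamma\ge1/\alpha$. For $\delta\in(0,1]$, put
\begin{equation}\label{eq:Hdelta}
H^\delta_t:=\Phi_{t-\delta}\,\ind\{t-G^i_{t-}>\delta\}.
\end{equation}
A c\`adl\`ag adapted process delayed by $\delta>0$ is predictable, so $H^\delta$ is predictable. It is supported on the locally finite union of the intervals $(a+\delta,b]$, over the gaps of $R^\infty_i$ longer than $\delta$. On such an interval, $X^i$ moves only at $b$. Hence
\[
\int_0^TH^\delta\diff X^i=\sum_{I\in\cI_i(T),\,|I|>\delta}\Phi_{b-\delta}\,\Delta_I\;\ge\;c\,\underline V^\infty_T(\delta)+O_\Pro(1),
\]
by Lemma \ref{lem:mart} and Proposition \ref{prop:strategy}. By Proposition \ref{prop:count}(iii), this tends to infinity in probability as $\delta\downarrow0$. But integrals of uniformly bounded predictable processes against a semimartingale are bounded in probability. This contradiction proves (a).
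\end{proof}

The failure of (d) is not caused by the common starting point of the clocks, since the second moment argument in Proposition \ref{prop:count} uses only gaps inside $[T/4,T]$.

\begin{remark}\label{rem:examples}
If $W$ is a Brownian motion with covariance matrix $\Sigma$, then $A$ predicts $i$ exactly when $\Sigma_{ij}\neq0$ for some $j\in A$. Condition (a) becomes
\[
\beta_i+\beta_j<\tfrac32\qquad\text{for all }i\ne j\text{ with }\Sigma_{ij}\ne0.
\]
For a single asset quoted on two venues, that is, $d=2$ and $W^1=W^2$, it reads $\beta_1+\beta_2<1+1/\alpha$.

For $\alpha<2$, it is not enough to look at pairs. Let $d=3$, and let the L\'evy measure $\Pi$ give equal weight to the four rays through the points $(s_1,s_2,s_3)\in\{-1,1\}^3$ with $s_1s_2s_3=1$. We have $\partial_1\psi(u)=-\ii\int x_1(e^{\ii u\cdot x}-1)\Pi(\diff x)$. This vanishes on the second and third coordinate axes, but not at $(0,1,1)$. By symmetry, no coordinate predicts another, while any two predict the third. So every market formed by two of the assets has stable gains, whereas the full market has stable gains if and only if $\beta_1+\beta_2+\beta_3<2+1/\alpha$.
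\end{remark}

\begin{remark}
Option pricing usually calls for tempered jumps. Suppose that the law of a L\'evy process $\tilde W$ is equivalent, on each bounded time interval, to that of $(W_t+vt)_{t\ge0}$ for some $v\in\R^d$; see \cite{Rosinski} for tempered stable examples. Then Theorem \ref{thm:main} holds for the prices built from $\tilde W$, with $\gamma$ computed from $W$. Indeed, the drift only adds the monotone processes $v_jG^{n,j}$ to the log-prices. Moreover, an equivalent change of measure that does not depend on $n$ preserves both uniform tightness and the semimartingale property.
\end{remark}

\subsection{On the size of the gains when stability fails}

For strictly M1 convergent CTRWs with finitely many lags, stability is recovered in \cite[Sect.~4.2]{SW} by making the investor wait a fixed number of ticks before reacting. It is natural to ask how much a reaction delay helps here. A \emph{strategy with latency $\delta\in[0,1]$} is a c\`adl\`ag process $H$ with values in $[-1,1]^d$ such that $H_t$ is $\mathcal F^n_{(t-\delta)\vee0}$-measurable for all $t$. Let
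\[
\Gamma_T(n,\delta):=\sup_H\;\E\int_0^TH_{t-}\cdot\diff X^n_t,
\]
where the supremum is over all such strategies.

\begin{theorem}\label{thm:size}
In the setting of Section \ref{subsect:model}, let $T>0$, and let $r_\gamma$ be as in \eqref{eq:rate}.
\begin{enumerate}[\upshape(i)]
\item We have $\Gamma_T(n,\delta)\le Cr_\gamma(\delta\vee n^{-1})$ for all $n$ and $\delta$. If $\gamma\ge1/\alpha$, then also $\Gamma_T(n,\delta)\ge c\,r_\gamma(\delta\vee n^{-1})$ whenever $\delta\vee n^{-1}$ is small enough.
\item Let $\gamma\ge1/\alpha$ and $\delta_n\to0$. There are strategies $H^n$ with latency $\delta_n$, bounded by constants tending to zero, such that for both $Y^n=X^n$ and $Y^n=S^n$,
\[
\int_0^TH^n_{s-}\cdot\diff Y^n_s\to\infty\qquad\text{and}\qquad\inf_{t\le T}\int_0^tH^n_{s-}\cdot\diff Y^n_s\to0\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H$ have latency $\delta$. Its expected gain on asset $i$ is $\E\sum_{I\in\cI_i(T)}\mu_I$, with $h_I=H^i_{b-}$. If $|I|\le\delta$, then $h_I$ is $\cW_a$-measurable once the sets are frozen, so $\mu_I=0$. The upper bound in (i) now follows from Lemma \ref{lem:mart} and Propositions \ref{prop:upper} and \ref{prop:count}(i).

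Let $\gamma\ge1/\alpha$, and take $H_t:=\Phi^n_{t-\delta}\,e_i$. If $|I|>\delta$, then $h_I=\Phi^n_s$ for all $s<b-\delta$ close enough to $b-\delta$. Proposition \ref{prop:strategy} therefore gives
\begin{equation}\label{eq:lower}
\mu_I\ge0\quad\text{for every gap }I,\qquad\text{and}\qquad\sum_{I\in\cI_i(T)}\mu_I\ge c\,\underline V^n_T(\delta).
\end{equation}
With Proposition \ref{prop:count}(ii), this completes (i).

For (ii), Proposition \ref{prop:count}(iii) lets us choose constants $\eta_n\in(0,1]$ tending to zero so slowly that $\eta_n\underline V^n_T(\delta_n)\to\infty$ in probability. Put $H^n_t:=\eta_n\Phi^n_{t-\delta_n}e_i$. Both limits follow from \eqref{eq:gain} and \eqref{eq:lower}, since $\inf_{t\le T}e^{W^i_t}>0$.
\end{proof}

For two correlated Brownian assets and no latency, the largest expected gain thus grows like $\log n$ at the threshold, and like $n^{\beta_1+\beta_2-3/2}$ above it. For integer waiting times, we can also identify the scaling limit of the gain made by $\Phi^n$.

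\begin{prop}\label{prop:limit}
Let $\gamma>1/\alpha$, and suppose that the waiting times are integer-valued with span one. Then there is a $\gamma$-stable subordinator $D$, with generalised inverse $D^{-1}$, such that
\[
n^{1/\alpha-\gamma}\int_0^\bullet\Phi^n_{s-}\diff X^{n,i}_s\;\Rightarrow\;D^{-1}\qquad\text{on }(\D_\R[0,\infty),\dJ).
\]
\end{prop}
\begin{proof}
By \eqref{eq:modz}, $\mu_I$ is a deterministic function of the sets $R^n_j$, $j\in\bar A$, inside the closure of $I$. This function is translation invariant and homogeneous of degree $1/\alpha$. Let $M(t)$ denote $\sum_{I\in\cI_i(t)}\mu_I$ for $n=1$. By \eqref{eq:gain}, it suffices to find the limit of $n^{-\gamma}M(n\,\bullet)$.

The points $0=T_0<T_1<\cdots$ of $\bigcap_{j\in\bar A}R^1_j$ form a renewal process. By the strong renewal theorem and independence, its renewal measure satisfies $U_\cap(\{k\})\sim ck^{\gamma-1}$. So it is recurrent, and $\Pro(T_1>x)\sim cx^{-\gamma}$ by Karamata's Tauberian theorem \cite[Sect.~8.7]{BGT}. Its counting process $N_\cap$ therefore has the property that $n^{-\gamma}N_\cap(n\,\bullet)$ converges weakly to the inverse of a $\gamma$-stable subordinator, which is continuous.

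The increments $\xi_k:=M(T_k)-M(T_{k-1})$ are i.i.d.~and non-negative, and $\E\xi_1>0$ by \eqref{eq:lower} and Proposition \ref{prop:count}(ii). Counting the cycles that start by time $n$ and last at most $n$, and using Proposition \ref{prop:count}(i), we find
\[
U_\cap[0,n]\;\E[\xi_1;\,T_1\le n]\;\le\;\E M(2n)\;\le\;Cn^{1/\alpha}\,\E\overline V^n_2(0)\;\le\;Cn^\gamma.
\]
As $U_\cap[0,n]\asymp n^\gamma$, this gives $\E\xi_1<\infty$. Finally, $M(t)$ lies between the sums of the first $N_\cap(t)$ and the first $N_\cap(t)+1$ of the $\xi_k$. The strong law of large numbers yields the claim, with $\E\xi_1$ absorbed into the scale of $D$.
\end{proof}

\section{Martingale measures for the limiting prices}\label{sect:emm}

A pricing theory in the style of \cite{JT} needs a martingale measure for $S$. Making each $e^{W^j}$ a martingale does not remove the predictability found in Section \ref{sect:predict}. Instead, we offset the bias of each jump by a rare additional jump of integer size. If the biases are summable, only finitely many corrections occur, and the law of the price stays in the same equivalence class.

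For arbitrary trading sets and a gap $I=(a,b)$, put $m_I:=\E[\Delta_I\mid\cG_{b-}]$, computed with the sets frozen.

\begin{prop}\label{prop:emm}
Let $W$ be non-degenerate, and let $R$ be trading sets such that
\begin{equation}\label{eq:summable}
\sum_{i=1}^d\sum_{I\in\cI_i(T)}\E\big[\,|m_I|\;\big|\;R\,\big]<\infty\qquad\text{almost surely.}
\end{equation}
Then there is a probability measure $\Q\sim\Pro$ under which $(S_t)_{t\le T}$ is an $\F$-martingale and $R$ has the same law as under $\Pro$.
\end{prop}
\begin{proof}
Freeze the sets. All gaps below end by time $T$, and gaps of different assets are regarded as distinct.

\emph{Step 1: the corrections.} Let $\tau(x):=(x\wedge\frac14)\vee(-\frac14)$. We have
\begin{equation}\label{eq:trunc}
\E\,\tau(\Delta_I)^2+\E|\Delta_I-\tau(\Delta_I)|\le C|I|.
\end{equation}
This follows from $\Pro(|\Delta_I|>x)\le C|I|x^{-\alpha}$ if $1<\alpha<2$, and from $\E\Delta_I^2\le C|I|$ if $\alpha=2$. Define
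\[
\chi_I:=\tau(\Delta_I)-\E[\tau(\Delta_I)\mid\cG_{b-}]\in[-\tfrac12,\tfrac12],\qquad\varrho_I:=(1+\chi_I)e^{-\Delta_I}.
\]
By \eqref{eq:summable} and \eqref{eq:trunc}, both $\sum_I|\chi_I-\Delta_I|$ and $\sum_I\chi_I^2$ have finite expectation. So $\sum_I|\log\varrho_I|<\infty$, and hence $\sum_I|\varrho_I-1|<\infty$, almost surely.

Let $k_I:=\lceil\log\varrho_I\rceil+1$ if $\varrho_I\ge1$, and $k_I:=\lfloor\log\varrho_I\rfloor-1$ otherwise. Then
\[
p_I:=\frac{\varrho_I-1}{e^{k_I}-1}\qquad\text{satisfies}\qquad0\le p_I<1\quad\text{and}\quad p_I\le2|\varrho_I-1|.
\]
On an extended space, take uniform variables $\upsilon_I$ on $[0,1]$, independent of each other and of $W$. Put
\[
\eta_I:=k_I\ind\{\upsilon_I<p_I\},\qquad\tilde X^i_t:=X^i_t+\sum_{I\in\cI_i(t)}\eta_I.
\]
Given $W$, the $\eta_I$ are independent, with $\E[e^{\eta_I}\mid W]=\varrho_I$ and $\E[\,|e^{\eta_I}-1|\mid W]=|\varrho_I-1|$. Almost surely only finitely many of them are non-zero, and they all vanish with conditional probability $\prod_I(1-p_I)>0$.

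\emph{Step 2: each $e^{\tilde X^i}$ is a martingale on $[0,T]$.} Let $\mathcal H_t$ be generated by $\cG_t$ and the $\upsilon_I$ of all gaps ending by time $t$. Then $\tilde X$ is adapted to $(\mathcal H_t)$, and
\[
\E[e^{\Delta_I+\eta_I}\mid\mathcal H_{b-}]=\E[1+\chi_I\mid\cG_{b-}]=1.
\]
So, for finite $\cI\subseteq\cI_i(T)$, the process $Z^\cI_t:=\prod_{I\in\cI,\,b\le t}e^{\Delta_I+\eta_I}$ is a martingale with mean one. As $\cI\uparrow\cI_i(T)$, it converges in probability to $e^{\tilde X^i_t}$ for each $t\le T$, by \eqref{eq:series}. By Scheff\'e's lemma, it remains to show that $\E e^{\tilde X^i_T}=1$.

For any finite collection of gaps, $\E[\,|\prod e^{\eta_I}-1|\mid W]\le\prod(1+|\varrho_I-1|)-1$. The products $\prod_{I\in\cI}e^{\eta_I}$ therefore converge in $L^1$ conditionally on $W$. This gives
\[
\E\big[e^{\tilde X^i_T}\mid W\big]=e^{X^i_T}\prod_{I\in\cI_i(T)}\varrho_I=\lim_{\cI}\prod_{I\in\cI}(1+\chi_I)\qquad\text{in probability.}
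\]
Since $\cG_a\subseteq\cW_a\cap\cG_{b-}$, we have $\E[\chi_I\mid\cG_a]=0$ and $\E[\chi_I^2\mid\cG_a]\le\E\,\tau(\Delta_I)^2\le C|I|$. The factors belonging to earlier gaps of $R_i$ are $\cG_a$-measurable. So the finite products on the right have mean one and second moment at most $e^{CT}$. Their limit thus has mean one.

\emph{Step 3: $\tilde X$ and $X$ have equivalent laws.} By non-degeneracy, $\operatorname{Re}\psi(u)\ge c|u|^\alpha$. As $\alpha>1$, Fourier inversion shows that each $W_t$, $t>0$, has a real analytic density. Its law is therefore equivalent to Lebesgue measure on $\R^d$.

Let $I=(a,b)$ be a gap of $R_i$. The set $\bigcup_jR_j$ is closed and null, so it misses some interval $[s,s']\subset I$ with $s<s'$. The path $X$ is a function of $W_{s'}-W_s$ and of the increments of $W$ outside $(s,s']$, which are independent of it. Adding $xe_i$ to $W_{s'}-W_s$ turns $X$ into $X+xe_i\ind_{[b,\infty)}$, so these two processes have equivalent laws. By iteration, the same holds for $X$ and $X+\phi$, where $\phi$ is any finite integer combination of such functions $e_i\ind_{[b,\infty)}$.

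There are countably many such $\phi$, and $\tilde X-X$ is almost surely one of them. Hence $\Pro(X\in E)=0$ implies $\Pro(\tilde X\in E)\le\sum_\phi\Pro(X+\phi\in E)=0$. Conversely, $\Pro(X\in E)>0$ implies
\[
\Pro(\tilde X\in E)\ge\E\Big[\ind\{X\in E\}\prod_I(1-p_I)\Big]>0.
\]

The construction depends measurably on $R$, since the gaps can be labelled by rationals and the conditional expectations can be taken given $R$ as well. Thus $(R,\tilde X)$ and $(R,X)$ have equivalent laws. Let $\diff\Q/\diff\Pro$ be the density of the first with respect to the second, evaluated at $(R,X)$. By Step 2, $S$ is a $\Q$-martingale on $[0,T]$ for the filtration $\sigma(R)\vee\cG_t$. As $S$ is right-continuous and $\F$-adapted, it is also a $\Q$-martingale for $\F$.
\end{proof}

\begin{theorem}\label{thm:emm}
In the setting of Section \ref{subsect:model}, let $W$ be non-degenerate, and let $T>0$. The limiting price $(S_t)_{t\le T}$ admits an equivalent martingale measure if and only if $\gamma<1/\alpha$. If $\gamma\ge1/\alpha$, it does not even admit an equivalent local martingale measure.
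\end{theorem}
\begin{proof}
By Proposition \ref{prop:upper}, $\E[\,|m_I|\mid R^\infty]$ vanishes unless $A(I)$ predicts $i$, and it is always at most $C|I|^{1/\alpha}$. If $\gamma<1/\alpha$, then \eqref{eq:summable} follows from Proposition \ref{prop:count}(i) with $n=\infty$ and $\delta=0$. If $\gamma\ge1/\alpha$, the proof of Theorem \ref{thm:main} shows that $S$ is not a semimartingale on $[0,T]$, and this persists under every equivalent measure.
\end{proof}

\section{General trading times and stochastic volatility}\label{sect:beyond}

\subsection{On general trading times}

For a non-degenerate Brownian motion, the renewal structure can be dropped, and the trading sets may depend on each other in any way. The criterion is in the spirit of Jain \& Monrad's work on Gaussian quasimartingales \cite{JM}, but it can be read off from the trading times. Let $\Sigma$ be the covariance matrix of $W_1$. For a gap $I=(a,b)$ of $R_i$, put
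\[
v_I:=\sum_{j\ne i}\Sigma_{ij}^2\sum_{I'}\frac{|I\cap I'|^2}{|I'|},\qquad V_T(R):=\sum_{i=1}^d\sum_{I\in\cI_i(T)}\sqrt{v_I},
\]
where $I'$ runs over the gaps of $R_j$ that end strictly before $b$. For synchronous trading, $V_T(R)=0$.

\begin{theorem}\label{thm:gauss}
Let $W$ be a Brownian motion with invertible covariance matrix $\Sigma$.
\begin{enumerate}[\upshape(i)]
\item For any trading sets $R$, the following are equivalent: $V_T(R)<\infty$ almost surely for all $T$; the process $X$ is an $\F$-semimartingale; the process $S$ has an equivalent martingale measure on every $[0,T]$.
\item For any sequence of locally finite trading sets $R^n$, the corresponding log-prices are uniformly tight if and only if $(V_T(R^n))_{n\ge1}$ is tight for all $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Freeze the sets. Since $\Sigma$ is invertible and the gaps of each asset are disjoint,
\begin{equation}\label{eq:riesz}
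\Big\|\sum_{I'}x_{I'}|I'|^{-1/2}\Delta_{I'}\Big\|_2^2\asymp\sum_{I'}x_{I'}^2,
\end{equation}
where $I'$ runs over the gaps of all assets and the constants depend only on $\Sigma$. By \eqref{eq:series}, $m_I$ is the orthogonal projection of $\Delta_I$ onto the closed span of the $\Delta_{I'}$ with $I'$ ending before $b$. For a gap $I'$ of $R_j$, we have $\E[\Delta_I\Delta_{I'}]=\Sigma_{ij}|I\cap I'|$. So \eqref{eq:riesz} and duality give $\|m_I\|_2\asymp\sqrt{v_I}$. Moreover, for predictable $H$ with $|H|\le1$ and finite $\cI\subseteq\cI_i(T)$, orthogonality gives
\begin{equation}\label{eq:orth}
\E\Big(\sum_{I\in\cI}H_b(\Delta_I-m_I)\Big)^2\le\Sigma_{ii}T.
\end{equation}
Together with \eqref{eq:series}, this yields $\E[\,|\int_0^TH\diff X^i|\mid R]\le C(1+V_T(R))$ for simple predictable $H$ with $|H|\le1$. This proves sufficiency in (ii). It also shows that finiteness of all $V_T(R)$ makes $X$ a semimartingale, by the Bichteler--Dellacherie theorem \cite[Ch.~VIII]{DM}. In that case Proposition \ref{prop:emm} provides the martingale measures, and their existence in turn implies the semimartingale property.

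For necessity, let $\bar W^j$ be the continuous process that agrees with $W^j$ on $R_j$ and is linear on the gaps of $R_j$. Put
\[
Y_s:=\sum_{j\ne i}\Sigma_{ij}\big(\bar W^j_{G^j_s\vee G^i_s}-\bar W^j_{G^i_s}\big).
\]
This process is c\`adl\`ag. It is $\F$-adapted, because the $j$-th term vanishes unless asset $j$ has traded in $(G^i_s,s]$. At the end of a gap $I$ of $R_i$,
\[
Y_{b-}=\sum_{j\ne i}\Sigma_{ij}\sum_{I'}\frac{|I\cap I'|}{|I'|}\Delta_{I'},
\]
with $I'$ as in the definition of $v_I$. Hence $\E[Y_{b-}m_I]=v_I$, and $\E Y_{b-}^2\le Cv_I$ by \eqref{eq:riesz}. Joint normality gives $\E[\sgn(Y_{b-})\,m_I]\ge c\sqrt{v_I}$.

Let $H^\delta_t:=\sgn(Y_{t-})\ind\{t-G^i_{t-}>\delta\}$. Let $Z$ and $V^\delta$ be the sums of $\sgn(Y_{b-})m_I$ and of $\sqrt{v_I}$, respectively, over the $I\in\cI_i(T)$ with $|I|>\delta$. Then $\E Z\ge cV^\delta$ and $\|Z\|_2\le CV^\delta$. By the Paley--Zygmund inequality and \eqref{eq:orth}, there are constants $c_1,c_2>0$ such that, whenever $V^\delta>0$,
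\[
\Pro\Big(\sum_{I\in\cI_i(T)}H^\delta_b\Delta_I\ge c_1V^\delta\;\Big|\;R\Big)\ge c_2-C\,(V^\delta)^{-2}.
\]
If $X$ is a semimartingale, the sum on the left equals $\int_0^TH^\delta\diff X^i$, as for \eqref{eq:Hdelta}. It is then bounded in probability uniformly in $\delta$, and so is $V^\delta$. Letting $\delta\downarrow0$ and summing over $i$ gives $V_T(R)<\infty$ almost surely.

The bound defining uniform tightness extends from simple to all predictable integrands bounded by one, by approximation. So the same argument, applied uniformly in $n$, proves necessity in (ii).
\end{proof}

\subsection{On stochastic volatility}

The value $3/2$ does not rely on independent increments either. Return to the renewal clocks of Section \ref{subsect:model}, and let
\[
W_t=\int_0^t\theta_s\diff s+\int_0^t\sigma_s\diff B_s.
\]
Here $B$ is a multidimensional Brownian motion for a filtration $(\cW_t)$ that is independent of the clocks, and $\theta,\sigma$ are continuous and adapted, with deterministic initial values. Let $\F^n$ and $\F$ be generated by $(X^n,G^n)$ and $(X,G)$. Proposition \ref{prop:fclt} holds with the same proof.

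\begin{theorem}\label{thm:ito}
Let $W$ be an It\^o process as above.
\begin{enumerate}[\upshape(i)]
\item If $\beta_i+\beta_j<3/2$ for all $i\ne j$, then the gains on $X^n$ and on $S^n$ are stable.
\item Suppose that $\beta_i+\beta_j\ge3/2$ for some $i\ne j$ with $(\sigma_0\sigma_0^\intercal)_{ij}\ne0$. Then $X$ is not an $\F$-semimartingale. Moreover, for each $T>0$, there are c\`adl\`ag $\F^n$-adapted processes $H^n$, bounded by constants tending to zero, with $\int_0^TH^n_{s-}\cdot\diff X^n_s\to\infty$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
When $\theta$ and $\sigma$ are bounded, Lemma \ref{lem:mart} and \eqref{eq:gain} hold with $\alpha=2$, on taking $W''$ to be the drift.

(i) In proving uniform tightness, we may stop $W$ and so assume that the coefficients are bounded. If $A(I)$ is empty, then $H_b$ is $\cW_a$-measurable, and $|\mu_I|\le C|I|$. Otherwise $|\mu_I|\le C|I|^{1/2}$. Now apply Proposition \ref{prop:count}(i) with $\alpha=2$ and $A=\{j\}$, for each $j\ne i$.

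(ii) For $\eta\in(0,1)$, let $\rho>0$ be the first time at which $|\theta-\theta_0|+|\sigma-\sigma_0|$ reaches $\eta$. Consider first the modified model in which the coefficients are held constant after $\rho$. For the Brownian motion $W^0:=\sigma_0B$, the set $\{j\}$ predicts $i$. Let $\Phi^0$ be the process \eqref{eq:Phi} for $W^0$. Let $\Phi$ be given by the same formula, with the same $u$ and $z$, but with $X$ built from $W$.

Let $s$ lie in a gap $I=(a,b)$ of $R_i$, put $w:=s-a$, and suppose that $w<4|K|$. Then $w/4<|K|\le\ell\le w$. Conditionally on $\cW_a$, the increments of $W-W^0$ within $[a,s]$ have $L^2$ norm at most $C(\eta\sqrt w+w)$. So $\Phi_s-\Phi^0_s$ has conditional $L^2$ norm at most $C(\eta+\sqrt w)$. The increment of $W^i$ over $(s,b]$ contributes only through its drift. Together with \eqref{eq:modz}, this gives
\[
\E[\Phi_s\Delta_I\mid\cW_a]\;\ge\;\E\big[\Phi^0_s(W^{0,i}_s-W^{0,i}_a)\mid\cW_a\big]-C\eta\sqrt w-C|I|\;\ge\;(c-C\eta)\sqrt w-C|I|,
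\]
with constants independent of $\eta$. Fix $\eta$ so small that $C\eta\le c/2$.

The condition $w<4|K|$ holds when $I$ is good and $s\ge b-|I|/4$. Hence $\Psi_s:=\Phi_s\ind\{s-G^i_s<4|K|\}$ has the properties stated in Proposition \ref{prop:strategy}, up to errors $C|I|$ whose sum over $\cI_i(T)$ is at most $CT$. Write $\Psi^n$ for this process in the $n$-th market. Since $\gamma(i,\{j\})\ge1/2$, the proofs of Theorems \ref{thm:main} and \ref{thm:size} apply. For every $t>0$, they show that $\int_0^t\Psi^n_{s-}\diff X^{n,i}_s\to\infty$ in probability. They also show that the gain on $[0,t]$ of \eqref{eq:Hdelta}, with $\Psi$ in place of $\Phi$, tends to infinity in probability as $\delta\downarrow0$.

On $\{\rho>t\}$, these gains coincide with those in the original model. Choosing $t$ with $\Pro(\rho>t)>0$ shows that $X$ is not a semimartingale. Finally, let $t_n\downarrow0$ and $\eta_n\downarrow0$ slowly enough, and put $H^n:=\eta_n\Psi^n\ind_{[0,t_n)}e_i$. Since $\Pro(\rho>t_n)\to1$, these strategies have the required property.
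\end{proof}

\end{document}
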